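# Time-bounded Church synthesis is undecidable for two-clock specifications of desired behaviour

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider timed Büchi–Landweber games in which Timer chooses letters and timestamps, Monitor answers with letters, and a nondeterministic timed automaton specifies the plays won by Monitor. Bounding time is known to make many verification and game problems decidable. We prove that it does not do so for the synthesis of timed-automaton controllers. Whether Monitor has such a controller is undecidable for two-clock safety conditions and plays confined to two time units. This holds whether or not the number of clocks of the controller is fixed, and even if Monitor is known to have a winning strategy.

Neither constant can be lowered. In particular, for one-clock conditions without $\varepsilon$-transitions and any time bound, every game won by Monitor is won by a controller, and the problem is decidable. Without a time bound this finite-memory property fails, contrary to a theorem stated by Lasota, Lehaut, Parreaux and Piórkowski.

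## 1 Introduction

Nondeterministic timed automata (NTA) have a decidable emptiness problem, but their universality and inclusion problems are undecidable [2]. The proofs simulate a machine over a period of time that grows with the length of its computation. Ouaknine, Rabinovich and Worrell showed that this is essential: over a bounded time interval, inclusion becomes decidable, and so does the monadic second-order logic MSO$(<,+1)$ [16]. Bounding time has since been a standard way to recover decidability without restricting the automata.

**Timed games and synthesis problems.** We use the timed version of Büchi–Landweber games [7] introduced in [8]. In each round Timer plays a letter with a timestamp, and Monitor replies with a letter. An NTA describes the winning set of one player, the *owner*. *Reactive synthesis* asks whether a given player has a winning strategy, and *Church synthesis* asks for a winning controller. For Monitor, a controller is a deterministic timed automaton with outputs.

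Lasota, Lehaut, Parreaux and Piórkowski [15] proved the eight resulting problems undecidable for one-clock automata (slightly extended in one case). Like the earlier negative results on timed synthesis [3, 5, 8, 9], their reductions use unboundedly much time.

Over bounded time, Jenkins, Ouaknine, Rabinovich and Worrell solved games with MSO$(<,+1)$ winning conditions [13]. They also decided Church's problem when the implementation is a formula of that logic [14]. Such a formula may consult the timestamps of all past events, so it need not describe a finite device. We ask whether a time bound also allows one to synthesise an *automaton*, as in the theorem of Büchi and Landweber. Throughout, Monitor is the owner. This is the classical reading of Church's problem, in which the specification lists the desired behaviours.

**Contribution.** Our main result is a negative answer (Theorem 3). Church synthesis for Monitor is undecidable for safety automata with two clocks, over the time interval $[0,2)$. In fact, no algorithm distinguishes between:

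- games won by a finite controller that has *no clocks*;
- games that cannot be won with finitely many clocks, even using *infinitely many locations*.

Hence the problem stays undecidable if, besides bounding time, one applies the other usual remedy and fixes the resources of the controller [3, 8, 9]. We know of no earlier undecidability result over bounded time for ordinary timed automata. Those known to us concern richer models, such as hybrid automata [4].

We then show that the result is tight. For one-clock conditions and any time bound, Monitor has a controller whenever it has a winning strategy, and Church synthesis is decidable (Theorem 12). For any number of clocks, time-bounded reactive synthesis and Church synthesis for Timer are decidable (Theorem 9). The statement on reactive synthesis is in substance that of [13, 14]. We prove it because our games are defined differently and we reuse the proof.

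Finally, the time bound in Theorem 12 is needed. Theorem 2(2) of [15] asserts the same finite-memory property for one-clock Büchi conditions over unbounded time, and we give a counterexample (Theorem 1). The undecidability results of [15] do not depend on that assertion.

**Outline.** Section 2 fixes the definitions, and Section 3 gives the counterexample as a warm-up. Section 4 recalls the tiling problem from which Section 5 derives the main result. Sections 6 and 7 treat the decidable cases.

## 2 Time-bounded synthesis problems

A *timed word* over $\Sigma$ is a sequence $(a_1,t_1)(a_2,t_2)\cdots$ with $a_i\in\Sigma$ and rational timestamps $0\le t_1\le t_2\le\cdots$.

**Timed automata.** An NTA has finite sets of locations and clocks, sets of initial and accepting locations, and finitely many transitions. A transition reads a letter, tests a guard and resets some clocks. Guards are conjunctions of comparisons of a clock with a natural number. Clocks start at $0$, and there are no $\varepsilon$-transitions.

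An infinite timed word belongs to $\mathcal L(\mathcal A)$ if some run of $\mathcal A$ on it visits accepting locations infinitely often. In a *safety* automaton all locations are accepting. We write $\mathrm{NTA}_k$ for the automata with $k$ clocks. Each class $\mathrm{NTA}_k$ is closed under finite unions, and so is its safety subclass.

**Timed games.** A game consists of finite alphabets $T$ and $M$ and an NTA $\mathcal A$ over $\Sigma=T\times M$. In round $i$, Timer picks $a_i\in T$ and $t_i\ge t_{i-1}$, where $t_0=0$. Monitor then picks $b_i\in M$. Monitor wins if the play $(a_1,b_1,t_1)(a_2,b_2,t_2)\cdots$ is in $\mathcal L(\mathcal A)$, and Timer wins otherwise. A *strategy* may depend arbitrarily on the history.

In the game with *horizon* $H\in\mathbb N_{>0}$, Timer must keep all timestamps below $H$. Plays remain infinite. The undecidability proof makes no use of this, since there Timer can only win by completing a finite prefix.

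A *controller for Monitor* is a deterministic timed automaton over $T$ whose transitions output letters of $M$. Determinism means that there is one initial location and that, for each location and letter, the guards partition the clock valuations. A *clocked strategy* is defined in the same way, with finitely many clocks but possibly infinitely many locations (compare [5]).

A *controller for Timer* is a finite Mealy machine that reads $M$ and outputs pairs of a letter and a rational delay, together with a first move. It must respect the horizon in every play.

**Summary of results.** In the time-bounded problems the horizon is part of the input. Table 1 lists the results, with Monitor as the owner in every entry.

| | Reactive synthesis | Church synthesis for Timer | Church synthesis for Monitor | Monitor's strategy implies a controller |
|---|---|---|---|---|
| No horizon, one clock | undecidable [15] | undecidable [15] | undecidable [15] | no (Thm. 1) |
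| Horizon, one clock | decidable (Thm. 9) | decidable (Thm. 9) | decidable (Thm. 12) | yes (Thm. 12) |
| Horizon, two or more clocks | decidable (Thm. 9) | decidable (Thm. 9) | **undecidable** (Thm. 3) | no (Lemma 7) |

*Table 1. Synthesis problems with and without a horizon.*

## 3 One clock and no horizon

**Theorem 1.** *There is a game with an $\mathrm{NTA}_1$ Büchi condition and no horizon in which Monitor has a winning strategy but no winning controller.*

*Proof.* Let $T=M=\{0,1,\#\}$. Call a play *orderly* if:

1. its timestamps strictly increase;
2. Timer plays $\#$ exactly at the times $1,2,3,\dots$;
3. whenever Timer plays a bit at time $t$, it plays the same bit at time $t+1$.

Monitor wins a play if it is not orderly, or its timestamps have infinitely many fractional parts, or from some round on each letter of Monitor equals the next letter of Timer.

*This is an $\mathrm{NTA}_1$ language.* The last alternative needs no clock, and one clock detects a violation of (1). Given (1), condition (2) fails iff $\#$ occurs finitely often, or a clock $x$ reset at every $\#$ has $x\ne1$ at some $\#$. Given (1) and (2), time diverges. A violation of (3) is then found by resetting $x$ at a bit and reaching $x>1$ without reading that bit at $x=1$.

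It remains to detect infinitely many fractional parts in an orderly play, for which we use an idea from [1]. In such a play, each fractional part that occurs does so in all later time units. Moreover, an infinite set of fractional parts contains an infinite increasing or decreasing sequence. Two automata look for such a sequence. Both begin by resetting $x$ at some bit, and then repeat the following steps.

- The first waits for the letter with $x=1$. It either resets $x$ there, or *moves* by resetting $x$ at a later bit before the next $\#$.
- The second waits for the next $\#$. It then either resets $x$ at the letter with $x=1$, or *moves* by resetting $x$ at a bit with $x<1$.

Each accepts if it moves infinitely often. On orderly plays, the first accepts exactly when there is an infinite increasing sequence, and the second exactly when there is an infinite decreasing one.

*Monitor has a winning strategy.* It predicts the next letter on the assumption that the current time unit repeats the word of the previous one. In an orderly play with finitely many fractional parts, this assumption is eventually always correct.

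*No controller wins.* Suppose that a winning controller has $N$ locations, $k$ clocks and largest constant $K$. For $u\in\{0,1\}^n$, let Timer play $(u\#)^\omega$ with constant delay $1/(n+1)$. This play is orderly and has finitely many fractional parts. Hence the controller predicts correctly from some occurrence of $\#$ on.

Record its output at that occurrence and its configuration just afterwards, identifying all clock values above $K$. This record determines $u$, because the delays are fixed and every later input equals the preceding output. There are at most $3N(K(n+1)+2)^k$ records, which is less than $2^n$ for large $n$. This is a contradiction. ∎

## 4 Tiling systems

A *tiling system* $\mathcal D$ consists of a finite set $D$ of tiles and two relations $C_{(1,0)},C_{(0,1)}\subseteq D\times D$. Let $C_{(0,0)}$ be equality on $D$, and call the elements of $\Theta=\{(0,0),(1,0),(0,1)\}$ *tests*. A *tiling* is a map $f\colon\mathbb N^2\to D$ such that

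$$\big(f(z),f(z+\theta)\big)\in C_\theta\qquad\text{for all } z\in\mathbb N^2,\ \theta\in\Theta .$$

It is *periodic* if, for some $p\ge1$, we have $f(i+p,j)=f(i,j)=f(i,j+p)$ for all $i,j$.

**Theorem 2** (Gurevich and Koryakov [10]). *No decidable set contains all tiling systems that have a periodic tiling and excludes all those that have no tiling.*

A tile with no right neighbour or no upper neighbour occurs in no tiling. We delete such tiles repeatedly, and if none remains then there is no tiling. Theorem 2 therefore also holds for systems in which $D\neq\emptyset$ and

$$\text{for all } d\in D \text{ and }\theta\in\Theta \text{ there is } d'\in D \text{ with } (d,d')\in C_\theta. \tag{1}$$

We consider only such systems.

## 5 Two clocks and two time units

**Theorem 3.** *Consider the games with horizon $2$ and a safety $\mathrm{NTA}_2$ condition in which Monitor has a winning strategy. No algorithm terminates on all these games, answers "yes" whenever Monitor has a winning controller without clocks, and answers "no" whenever Monitor has no winning clocked strategy.*

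**Corollary 4.** *For these games it is undecidable whether Monitor has a winning controller. The same holds for controllers with at most $k$ clocks, for each fixed $k\ge0$, and for clocked strategies.*

For the rest of this section, fix a tiling system $\mathcal D$.

**The idea of reduction.** During the first time unit, Timer asks Monitor for the tiles at many points of $\mathbb N^2$, written in unary. During the second unit it asks one more question, exactly one time unit after one of the earlier questions. This alignment lets the winning condition check that the two points are equal or adjacent, without counting. The two answers must then be compatible.

A player who remembers all timestamps knows which earlier question is meant, and simply adapts the last answer to it. A player with $k$ clocks remembers only $k$ timestamps. If Timer repeats its questions $k+1$ times, one repetition contains none of these. Within that repetition Monitor cannot tell which question is meant, so its answers have to be consistent with each other.

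Testing two mutually uninformed parties on equal or successive inputs is the method of Pnueli and Rosner for distributed synthesis [18]; see [12] for a version with tilings. Our game has a single responding player with perfect information. Here the loss of information comes from having finitely many clocks.

**The timed game.** The *query* for $z=(i,j)\in\mathbb N^2$ is the word

$$q(z)={\vdash}\,a^i\,\#\,b^j\,{\dashv}.$$

Timer's alphabet consists of these five letters, a primed copy of each, and the three tests. We write $q'(z)$ for the primed copy of $q(z)$. Monitor's alphabet is $D$. The *answer* to a query is Monitor's output at its last letter.

A play is *well formed* if Timer's letters begin with a word

$$q(z_1)\cdots q(z_n)\;q'(z)\;\theta\qquad(n\ge1,\ \theta\in\Theta).$$

All conditions below refer to this prefix. Let $d_1,\dots,d_n,d'$ be the answers to its queries. A well-formed play is a *refutation* if it satisfies the following four conditions.

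- **(R1)** The timestamps strictly increase.
- **(R2)** Every primed letter comes exactly one time unit after an unprimed letter, called its *source*. Consecutive primed letters have consecutive sources.
- **(R3)** The source of $\#'$ is the letter $\#$ of some query $q(z_m)$, and $z=z_m+\theta$.
- **(R4)** For this $m$ we have $(d_m,d')\notin C_\theta$.

Monitor's winning set $W_{\mathcal D}$ consists of all plays that are not refutations.

**Lemma 5.** *A safety $\mathrm{NTA}_2$ recognising $W_{\mathcal D}$ can be computed from $\mathcal D$.*

*Proof.* A safety automaton without clocks accepts the plays that are not well formed. We add one automaton for the failure of each of (R1)–(R4). Each guesses $\theta$ and looks for a witness of failure. It may read the first test letter only if the guess was right and a witness has been found, and it then accepts every continuation. All its locations are accepting.

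Each automaton needs to be correct only on well-formed plays satisfying the preceding conditions, since the union accepts all other plays anyway.

*(R1).* The witness is a pair of consecutive letters at distance $0$.

*(R2).* A primed letter at time $t$ has no source iff $t-1$ lies before the first unprimed letter, after the last one, or strictly between two consecutive ones. The first two cases take one clock. In the third, we reset $x$ and $y$ at the two consecutive letters and test $x>1\wedge y<1$ at the primed letter.

Suppose that all sources exist. Then two consecutive primed letters have non-consecutive sources iff some unprimed letter is at distance less than $1$ from the first and more than $1$ from the second. One clock detects this.

*(R3).* By (R2), the sources spell a factor of $q(z_1)\cdots q(z_n)$. We claim that (R3) holds iff every primed letter has a source allowed by this table.

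| $\theta$ | ${\vdash}'$ | $a'$ | $\#'$ | $b'$ | ${\dashv}'$ |
|---|---|---|---|---|---|
| $(0,0)$ | $\vdash$ | $a$ | $\#$ | $b$ | $\dashv$ |
| $(1,0)$ | $\dashv$ | $\vdash$ or $a$ | $\#$ | $b$ | $\dashv$ |
| $(0,1)$ | $\vdash$ | $a$ | $\#$ | $b$ or $\dashv$ | $\vdash$ |

For the three tests in turn, (R3) says that the factor is $q(z_m)$, or ${\dashv}\,q(z_m)$, or $q(z_m)\,{\vdash}$. These factors obey the table. Conversely, of two consecutive unprimed letters, the first is $\dashv$ iff the second is $\vdash$. So in the second row exactly the first $a'$ has source $\vdash$, and in the third row exactly the last $b'$ has source $\dashv$. This proves the claim.

The witness is thus an unprimed and a primed letter at distance $1$ that the table forbids.

*(R4).* The automaton resets $x$ at some $\#$ and stores the answer $d$ to that query. It tests $x=1$ at $\#'$ and checks that $(d,d')\in C_\theta$. ∎

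**Correctness of reduction.** We first isolate what a player with finitely many clocks cannot observe.

**Lemma 6.** *Let $\mathcal C$ be a clocked strategy with $k$ clocks, and let $u\in T^+$. Suppose that Timer has played $u^{k+1}$ at strictly increasing times in $(0,1)$. Then one of the copies of $u$ spans a closed time interval $I$ with the following property. On all continuations played at strictly increasing times in $I+1$, the outputs of $\mathcal C$ depend only on the letters of the continuation. If $\mathcal C$ has $N$ locations, these outputs are computed by an untimed Mealy machine with $N2^k$ states.*

*Proof.* For each clock consider the time of its last reset so far, which is $0$ if it was never reset. The copies of $u$ span $k+1$ disjoint intervals, so one of them, $I$, contains none of these $k$ times.

Consider a letter of the continuation, played at time $t\in I+1$. A clock reset at an earlier letter of the continuation has a value in $(0,1)$. Any other clock was last reset at a time $r\in[0,1)\setminus I$. Its value $t-r$ lies in $(1,2)$ if $r<\min I$, and in $(0,1)$ if $r>\max I$.

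Thus the truth of every guard is determined by the set of clocks reset during the continuation. That set and the current location form the state of the required machine. ∎

**Lemma 7.** *In the game with winning set $W_{\mathcal D}$ and horizon $2$:*

1. *Monitor has a winning strategy.*
2. *Monitor has a winning clocked strategy iff $\mathcal D$ has a tiling.*
3. *Monitor has a winning controller iff $\mathcal D$ has a periodic tiling. In that case it has one without clocks.*

*Proof.* For item 1, Monitor answers the unprimed queries arbitrarily. Suppose that (R1) and (R2) hold so far when ${\dashv}'$ is played. Then the history determines at most one pair $(m,\theta)$ for which (R3) can hold. By (1), Monitor can choose $d'$ with $(d_m,d')\in C_\theta$, so the play is not a refutation.

Next, let $f$ be a tiling, and let Monitor answer $f(z)$ to both $q(z)$ and $q'(z)$. Then (R3) implies that (R4) fails. This is a clocked strategy without clocks. If $f$ has period $p$, it suffices to count letters modulo $p$, and we obtain a controller. This proves the "if" directions of items 2 and 3.

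For the converses, let $\mathcal C$ be a winning clocked strategy with $k$ clocks, and let $n\in\mathbb N$. Let $u$ list the queries $q(z)$ for all $z\in\{0,\dots,n\}^2$, with one extra query at each end. Timer plays $u^{k+1}$ as in Lemma 6, which provides a copy of $u$ and its interval $I$.

Let $d(z)$ be the answer to the listed query $q(z)$ in that copy. By the lemma, the answer to $q'(z)$ is the same however this word is placed in $I+1$ with strictly increasing timestamps. Call this answer $g(z)$.

Take $z\in\{0,\dots,n\}^2$ and $\theta\in\Theta$. Timer can continue with $q'(z+\theta)$ so that (R2) holds and the source of $\#'$ is the $\#$ of the listed query $q(z)$ in the chosen copy. The sources extend at most one letter beyond $q(z)$, so the extra queries ensure that they all lie in $I$. Timer then plays $\theta$ at a later time below $2$ and continues arbitrarily within the horizon.

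This play satisfies (R1)–(R3). Since $\mathcal C$ wins, (R4) fails, that is, $(d(z),g(z+\theta))\in C_\theta$. The test $(0,0)$ gives $d(z)=g(z)$, and therefore

$$\big(g(z),g(z+\theta)\big)\in C_\theta\qquad\text{for all } z\in\{0,\dots,n\}^2,\ \theta\in\Theta. \tag{2}$$

So arbitrarily large squares can be tiled, and Kőnig's lemma yields a tiling. This proves item 2.

Finally, suppose that $\mathcal C$ has $N$ locations. Put $R=N2^k$ and $p=R!$, and run the argument with $n=R+p$. By Lemma 6, $g(i,j)$ is the last output of a Mealy machine with $R$ states on $q'(i,j)$. From any state, this machine reaches the same state after $R$ and after $R+p$ repetitions of a letter. Hence

$$g(R+p,j)=g(R,j)\quad\text{and}\quad g(i,R+p)=g(i,R)\qquad\text{for all } i,j.$$

Together with (2), this shows that $f(i,j)=g\big(R+(i\bmod p),\,R+(j\bmod p)\big)$ is a periodic tiling. ∎

Theorem 3 now follows from Theorem 2 and Lemmas 5 and 7.

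**Remark 8.** The reduction tolerates two changes of model.

(a) Theorem 3 also holds for *one* clock with $\varepsilon$-transitions. The second clock served only to find a primed letter whose missing source falls between two consecutive unprimed letters. Instead, reset $x$ at the first of these, and take an $\varepsilon$-transition that tests $x>0$ and resets $x$. Then test $x>0$ at the second letter and $x=1$ at the primed letter.

(b) Controllers may use rational constants and compare differences of clocks. If all constants are multiples of $1/c$, let Timer play $u^{k+1}$ within $(0,1/c)$. Lemma 6 then holds with a larger finite machine, which also records the order of the last resets during the continuation.

## 6 Strategies, and controllers for Timer

**Theorem 9.** *For games with a horizon and an NTA condition with any number of clocks:*

1. *one of the players has a winning strategy, and one can decide which;*
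2. *it is decidable whether Timer has a winning controller.*

As in [13], we solve the game one time unit at a time, treating the past as a parameter.

**Unit games.** Let $\Gamma$ be a finite alphabet, and let $s=\gamma_1\cdots\gamma_n\in\Gamma^+$. We think of $s$ as labelling fractional parts $0=p_1<\dots<p_n<1$, called *marks*. The *unit game on $s$* builds a word $v$ over $\Gamma$, $\Sigma$ and a dotted copy of $\Sigma$. Initially $v=\gamma_1$. In each move Timer does one of the following:

- it appends the next unused letter of $s$;
- it picks $a\in T$, plain or dotted, after which Monitor picks $b\in M$ and $(a,b)$ is appended, plain or dotted accordingly;
- it stops, which is allowed only when $s$ is used up.

The positions of $v$ carrying a letter of $\Gamma$ or a dotted letter are its *instants*. A letter of $\Gamma$ means that time advances to the next mark. A dotted letter is played at a new point before the next mark, or before $1$ if no mark remains. A plain letter is played at the most recent instant.

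Given the marks, the rounds that a timed play has in $[j,j+1)$ determine a play of the unit game. Conversely, every play of the unit game can be realised move by move. It suffices to place each new point halfway between the current instant and the next mark, or $1$. We call this the *midpoint realisation*.

A *regular objective* consists of a regular language $U$ and finitely many pairs $(V_i,S_i)$, with $V_i$ $\omega$-regular and $S_i$ regular. Monitor wins a finite play if $v\in U$. It wins an infinite play with unused suffix $w$ of $s$ if $(v,w)\in V_i\times S_i$ for some $i$.

Every MSO sentence about the labelled linear order $v\cdot w$ effectively yields such pairs. This follows from the composition theorem for ordered sums [19] and Büchi's theorem [6].

**Lemma 10.** *For a regular objective and any $s$, one of the players wins the unit game on $s$ with finite memory. The set of words $s$ on which Monitor wins is effectively regular.*

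*Proof.* Let $\mathcal P$ be the product of a deterministic automaton for $U$ and deterministic Muller automata for the $V_i$. Take as positions the pairs of a state of $\mathcal P$ and an unused suffix of $s$. This makes the unit game a finite Muller game. Such games are effectively solvable and determined with finite memory [7].

Let $X(w)$ be the set of states of $\mathcal P$ from which Monitor wins when $w$ is the unused suffix. The set $X(\varepsilon)$ can be computed directly. The set $X(\gamma w)$ is the winning region of a finite Muller game in which appending $\gamma$ ends the play, with the result given by $X(w)$. Infinite plays of that game are judged by those $V_i$ for which $\gamma w\in S_i$.

Hence $X(\gamma w)$ is computable from $\gamma$, $X(w)$ and $\{i:\gamma w\in S_i\}$. A finite automaton reading $s$ from right to left can therefore determine the winner. ∎

**Encoding of histories.** Fix $\mathcal A$ and $H$. A *profile* assigns to each clock one of the intervals $\{0\},(0,1),\{1\},\dots,(H-1,H)$, and so determines the truth of all guards.

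The *effect* of $u\in\Sigma^*$ is the set of tuples $(\ell,\rho,Y,\ell')$ with the following property. From location $\ell$ and a valuation with profile $\rho$, the automaton can read $u$ without delay, reset exactly the clocks in $Y$, and reach $\ell'$. The set $E$ of effects is finite, and a finite automaton computes the effect of its input.

Let $\Gamma_j=E^j$. For a finite history in $[0,j)$, take as marks $0$ and all fractional parts of its timestamps. Its *code* is the word in $\Gamma_j^+$ that labels each mark $p$ with the effects of the words played at times $p,p+1,\dots,p+j-1$. For $j=0$ the code is a single letter $s_0$.

**Lemma 11.** *Let $s$ be the code of a history in $[0,j)$, and let $v$ describe the rounds in $[j,j+1)$.*

1. *If $v$ is finite, a finite transducer computes from $v$ the code $\mathrm{code}(v)$ of the extended history.*
2. *If $v$ is infinite with unused suffix $w$, acceptance of the whole play is expressed by an MSO sentence about $v\cdot w$, computable from $\mathcal A$, $H$ and $j$.*

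*Proof.* The new code has one letter per instant of $v$. This is the old letter, extended by the effect of the word played at that instant. For a new point, the old letter is the tuple of effects of the empty word.

For item 2, the sentence guesses a run. It picks a tuple from each effect stored in $s$, and a transition for each round in $v$. These steps are ordered first by time unit and then by position. The sentence checks that the run starts in an initial location, that consecutive locations match, and that the Büchi condition holds.

To check profiles and guards, it finds for each step and each clock the last earlier reset, or time $0$ if there is none. The interval containing the clock's value is determined by the two time units and the order of the two instants. ∎

*Proof of Theorem 9.* Put $W_H=\Gamma_H^+$. For $j<H$, consider the objective under which Monitor wins a finite $v$ if $\mathrm{code}(v)\in W_{j+1}$, and an infinite $v$ if the sentence of Lemma 11 holds. Let $W_j$ be the set of words on which Monitor wins this unit game. By Lemmas 10 and 11 and downward induction, every $W_j$ is effectively regular.

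If $s_0\in W_0$, Monitor wins the timed game by following winning strategies of the successive unit games. Otherwise Timer does the same, using midpoint realisations. Timer's strategy never stops in the last unit, because $W_H$ contains every word, so it respects the horizon. This proves item 1.

For item 2, let $\mathcal A'$ accept $\mathcal L(\mathcal A)$ together with all plays that have infinitely many positive delays. We show that Timer has a winning controller for $\mathcal A$ iff it has a winning strategy for $\mathcal A'$.

A controller uses finitely many different delays. Each of its plays stays below $H$, and so has finitely many positive delays. Hence a controller winning for $\mathcal A$ also wins for $\mathcal A'$.

Conversely, suppose that Timer wins for $\mathcal A'$, and choose finite-memory winning strategies in the unit games. Each strategy that is used plays a bounded number of dotted letters. Otherwise it would have a reachable cycle containing one, and Monitor would win by repeating that cycle forever.

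By induction on $j$, only finitely many codes arise, and the total number of new points in a play is at most some $m$. All timestamps of the midpoint realisation are then multiples of $2^{-m}$. A finite machine can store the current time, the marks, the code under construction and the memory of the current strategy. This machine is a winning controller. ∎

For $H=1$ there is a single unit game, and following a strategy in it only requires detecting zero delays. A winning Monitor then has a controller with one clock. So the horizon in Theorem 3 cannot be lowered to $1$.

## 7 One clock and a horizon

**Theorem 12.** *In a game with a horizon and an $\mathrm{NTA}_1$ condition, Monitor has a winning controller iff it has a winning strategy. Consequently, time-bounded Church synthesis for Monitor is decidable for $\mathrm{NTA}_1$ conditions.*

Decidability follows from the first statement and Theorem 9. To prove the first statement, fix $\mathcal A\in\mathrm{NTA}_1$ with set of locations $L$, fix a horizon $H$, and assume that Monitor has a winning strategy.

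**The idea of the proof.** Monitor needs only one accepting run, so it may forget some runs, provided that it can still win with the others. With one clock, a set of runs is described by a word, as in [17]. Higman's lemma then shows that a bounded number of runs is always enough. Repeated forgetting could postpone acceptance forever, but here it happens fewer than $H$ times, once at the end of each completed time unit.

**Good words.** A *token* is a pair $(\ell,r)$ of a location and a time of last reset. In this section, for $1\le j\le H$, let $\Gamma_j$ be the set of subsets of $L\times\{0,\dots,j-1\}$. A word $s=\gamma_1\cdots\gamma_n\in\Gamma_j^+$ with marks $p_1,\dots,p_n$ describes the tokens

$$\{(\ell,\,m+p_i) : (\ell,m)\in\gamma_i\}.$$

For $j=0$ we use only the one-letter word $s_0$ describing the tokens $(\ell,0)$ with $\ell$ initial.

For $j<H$, consider the game in which Timer plays in $[j,H)$, and Monitor wins if $\mathcal A$ accepts the play from some token of $s$. Call $s$ *$j$-good* if Monitor has a winning strategy in this game. Declare all words in $\Gamma_H^+$ to be $H$-good. By assumption, $s_0$ is $0$-good.

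Goodness does not depend on the values of the marks. Any two choices are related by an order automorphism of $[0,1)\cap\mathbb Q$, and applying it to all fractional parts preserves the truth of every guard.

Write $s\preceq s'$ if the two words have the same first letter and the rest of $s$ is a scattered subword of the rest of $s'$. By Higman's lemma [11], every set of words over a finite alphabet has finitely many $\preceq$-minimal elements. So there is $k$ such that, for all $j\le H$,

$$\text{every $j$-good word $s'$ has a $j$-good word $s\preceq s'$ with $|s|\le k$.} \tag{3}$$

**Playing one time unit.** Let $j<H$, and let $s$ be $j$-good. For a finite play $v$ of the unit game on $s$, define $\mathrm{next}(v)\in\Gamma_{j+1}^+$ as follows. Its marks are the instants of $v$, and it describes all tokens reachable from those of $s$ by reading the rounds of $v$.

Consider the objective under which Monitor wins:

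- a finite play $v$, if some $(j+1)$-good word of length at most $k$ is $\preceq\mathrm{next}(v)$;
- an infinite play, if $\mathcal A$ accepts it from some token of $s$.

This objective is regular. As in Lemma 11, an MSO formula can guess a run and check its guards from the order of the instants. This expresses acceptance, and it also defines the letter of $\mathrm{next}(v)$ at any given instant. There are only finitely many words of length at most $k$.

**Lemma 13.** *Monitor has a finite-memory winning strategy $\sigma_{j,s}$ in this unit game.*

*Proof.* Let Monitor apply a strategy witnessing that $s$ is good to the midpoint realisation. Every infinite play is then won.

Suppose that Timer stops. If $j+1<H$, the same strategy wins all continuations in $[j+1,H)$, and each accepting run passes through a token of $\mathrm{next}(v)$. So $\mathrm{next}(v)$ is $(j+1)$-good. If $j+1=H$, this holds by definition. In both cases the play is won by (3).

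Lemma 10 now provides a winning strategy with finite memory. ∎

Which instants are worth keeping becomes known only at the end of the unit, whereas a clock has to be reset when the instant occurs. We therefore maintain several candidate selections.

By the MSO definability above, there is a nondeterministic finite automaton $\mathcal N_{j,s}$ that reads $v$ and, in every run, flags at most $k$ instants including the first. It can accept with a given set of flags exactly when the letters of $\mathrm{next}(v)$ at these instants spell a $(j+1)$-good word. Its accepting state names that word.

For every state of $\mathcal N_{j,s}$ reachable on the current prefix of $v$, retain the flagged instants of just one run reaching it. On a new symbol, extend the retained runs and again keep one per reachable state. This requires remembering at most $k\,|\mathcal N_{j,s}|$ instants at a time.

*Proof of Theorem 12.* In unit $j$ the controller holds a $j$-good word $s$ of length at most $k$, starting with $s_0$. It plays $\sigma_{j,s}$ and maintains the retained runs of $\mathcal N_{j,s}$. When the unit ends, some retained run is accepting, by Lemma 13. The word it names becomes the new $s$, and its flagged instants become the new marks.

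By induction on $j$, every token of the current word $s$ is reached by a run of $\mathcal A$ on the actual history in $[0,j)$. Every play has a last unit, which contains infinitely many rounds. There $\sigma_{j,s}$ guarantees acceptance from a token of $s$. So the play is in $\mathcal L(\mathcal A)$.

It remains to implement this strategy by a deterministic timed automaton. There are finitely many pairs $(j,s)$. Hence the discrete data are finite, and the number of remembered instants, both marks and flagged instants, is bounded.

The fractional part $0$ is represented by a clock that is never reset. Every other remembered instant was first created by a dotted letter. At that letter the controller resets a free clock and records the integer part of the current time. The clock becomes free again when the instant is forgotten. One further clock detects zero delays.

When Timer plays at time $t$, the controller compares its clocks with $0,\dots,H$. This reveals the integer part of $t$ and the position of its fractional part among the remembered ones. These determine all moves of the unit games since the previous round. That remains true if several units have ended meanwhile, because new marks are always chosen among remembered instants.

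There are boundedly many such moves. A single transition processes them, processes Timer's letter, and outputs the reply of the current strategy. ∎

Theorem 12 also covers the 1-resetting automata of [15], whose guards see only the fractional part of the clock. Below a horizon, such a guard is a finite disjunction of ordinary ones. By Remark 8(a), the theorem does not extend to arbitrary $\varepsilon$-transitions.

## 8 Conclusion

When Monitor owns the winning condition, a time bound makes three of the four synthesis problems decidable for all NTA. The fourth, the synthesis of a timed automaton for Monitor, is decidable for one-clock conditions and undecidable for two-clock conditions within two time units. The undecidability has a different cause from that in unbounded time. No play simulates a computation, and Monitor wins every game in the reduction. The difficulty lies in deciding whether it can still win after forgetting all but boundedly many timestamps.

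We have not determined the complexity of the decidable cases. Another open question is whether Church synthesis for Monitor is decidable over bounded time for *alternating* one-clock automata, with no bound on the clocks of the controller. Our reduction needs to detect a letter with no source, while our positive proof relies on a single accepting run being enough, so neither argument settles that case.
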